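# Capturing Patient-Specific Root Causes with Rectified Shapley Values of Independent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root causal inference ranks the error terms of a structural equation model by their Shapley values, in the hope that the few variables producing a patient's disease come out on top. We determine when they do. We assume mutually independent errors, but allow arbitrary error distributions and an arbitrary risk function. A list *captures* a patient if every set of at most $k$ errors keeps its interventional risk, up to $\varepsilon$, after we discard the members outside the list. The Shapley value, like every other signed semivalue, can require arbitrarily long lists. If we average only the positive parts of the marginal contributions, however, then the top $K$ variables capture all but an $\eta$ fraction of patients, with $K$ independent of the number of variables and of the prevalence. We characterize all semivalues that this rectification repairs. For fixed small $\varepsilon$ and $\eta$, the rectified Shapley value needs $K=\exp\Theta(k\log k)$ in the worst case. When no error value is harmful in one background and protective in another, the ordinary Shapley value attains $\exp\Theta(k)$, the best order possible for any method. Finally, suppose that the prevalence is at most half the maximal risk. A rectified Shapley list then needs worst-case length $\exp\Theta(\sqrt k)$ to intersect every sufficient cause of size at most $k$ for most patients, while a reweighted score needs only $O(k^2)$.

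## 1 Introduction

A *root cause* of disease is an exogenous perturbation whose downstream effects lead to a diagnosis. Patients with the same diagnosis may have different root causes, so a disease can involve thousands of variables in the population but only a handful in each patient.

Strobl and Lasko [1], [2] proposed to find this handful in two steps. They first recover the independent error terms of a structural equation model, using the heteroscedastic noise model in the non-linear case. They then score each patient's errors by Shapley values. Identifiability theorems support the first step. The second rests on the Shapley axioms, which prescribe how to divide a prediction among variables but do not say that the variables producing the disease receive large shares.

Consider for example a patient with two mutations that are harmless alone but raise the risk sharply together. The Shapley value averages the effect of each mutation over backgrounds that typically contain thousands of the patient's other errors. These errors may mask or reverse the effect, and many weak variables may outrank the pair. We would like a guarantee that the pair appears near the top no matter how many variables we measure or how rare the disease is.

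> We establish such guarantees, and their limits, for mutually independent errors:
>
> 1. We call a score *complete* if a list of bounded length preserves the risk of every small set of errors for most patients, in every model. No signed semivalue is complete. We give a necessary and sufficient condition for a rectified semivalue to be complete; the Shapley weights satisfy it and the Banzhaf weights do not (Section 3.2).
> 2. We determine the worst-case list length of the rectified Shapley value, up to a constant in the exponent. In models without sign reversals, the ordinary Shapley value is optimal in the same sense among all methods (Section 3.3).
> 3. When the prevalence is at most half the maximal risk, we find the length at which the rectified Shapley list intersects every small sufficient cause for most patients. A change of weights reduces it from $\exp\Theta(\sqrt k)$ to $O(k^2)$ (Section 4).

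The results take the error terms as given, so they apply after any procedure that recovers them. They also apply to the attribution of any bounded predictor with independent features.

## 2 Background

### 2.1 Definitions

A *structural equation model* (SEM) generates each variable $X_i$ from its parents and an error term $E_i$. The binary diagnosis $D$ is a sink with its own error term. All errors are mutually independent. Write $\boldsymbol E=(E_1,\dots,E_p)$ and define the *normalized risk*
$$f(\boldsymbol e)=\mathbb P(D=1\mid \boldsymbol E=\boldsymbol e)/b,\qquad \pi=\mathbb Ef>0,$$
where $b$ is any constant that keeps $f\le 1$, such as $1$ or the maximal risk. A *model* consists of $p$, the error distributions and a measurable $f$ with values in $[0,1]$. Every model arises from an SEM by taking $X_i=E_i$.

A *patient* is a draw of $\boldsymbol E$ given $D=1$. Any set $G$ of error values satisfies
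$$\mathbb P(G\mid D=1)=\mathbb E(f\mathbf 1_G)/\pi\le \mathbb P(G)/\pi. \tag{1}$$
A statement that fails with probability at most $\eta\pi$ therefore holds for all but an $\eta$ fraction of patients. We prove all upper bounds in this form. They thus also hold for a bounded log-odds rescaled to $[0,1]$, with "population" in place of "patients."

Fix $\boldsymbol e$. For an index set $W$ and $i\notin W$, let
$$v(W)=\mathbb E f(\boldsymbol e_W,\boldsymbol E_{-W}),\qquad \gamma_{iW}=v(W\cup i)-v(W).$$
The errors are exogenous, so $v(W)$ is the normalized risk of a random individual after we set the errors in $W$ to the patient's values.

Let $\mathbb E_t$ average over a set $W$ that contains each eligible index independently with probability $t$. The index $i$ is not eligible in expressions involving $\gamma_{iW}$. A probability measure $\xi$ on $[0,1]$ defines a signed *semivalue* [6] and its *rectified* version:
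$$S_i^\xi=\int \mathbb E_t\gamma_{iW}\,\xi(dt),\qquad R_i^\xi=\int\rho_i(t)\,\xi(dt),\qquad \rho_i(t)=\mathbb E_t\max(\gamma_{iW},0).$$
Uniform $\xi$ gives the Shapley value $S_i$ [4], [7] and the *rectified Shapley value* $R_i$. Point masses at $0$, $1/2$ and $1$ give the marginal effect, the Banzhaf value and the leave-one-out effect. Other point masses give weighted Banzhaf values [23].

The *rank* of $i$ is the number of variables scoring at least as high as $i$. The list $J_K$ contains the variables of rank at most $K$.

We use two standard tools. The first is the *Hoeffding decomposition* [9]. It writes $f=\sum_A f_A$, where $f_A$ depends only on $\boldsymbol e_A$, the terms are orthogonal, and $v(W)=\sum_{A\subseteq W}f_A$. Hence
$$\gamma_{iW}=\sum_{A\subseteq W}f_{A\cup i},\qquad \sum_A\mathbb Ef_A^2=\mathbb Ef^2\le\pi. \tag{2}$$

The second is *reverse hypercontractivity* [10, Corollary 1.11]. Let $T_th(\boldsymbol e)=\mathbb E_t\mathbb E\,h(\boldsymbol e_W,\boldsymbol E_{-W})$. Put $\|h\|_q=(\mathbb Eh^q)^{1/q}$ and $\|h\|_0=\exp\mathbb E\ln h$. For positive $h$,
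$$\|T_th\|_q\ge\|h\|_r\quad\text{whenever } q<r<1\text{ and } t\le\frac{1-r}{1-q}. \tag{3}$$
The cited result concerns finite product spaces. It extends to arbitrary independent errors and $h$ bounded away from $0$ and $\infty$: condition each error on increasingly fine finite partitions and apply bounded convergence. Adding a vanishing constant then covers bounded $h\ge0$.

### 2.2 Related Work

Shapley values of error terms underlie root causal inference for disease [1], [2] and for outliers [3]. Several authors have shown that Shapley values can disagree with sufficient explanations at particular inputs [11], [12], and that marginal contributions can cancel [13]. Others relate Shapley values to sufficiency through identities, a two-player game or a common spectral basis [14]–[16]. Aggregate Shapley values can also justify discarding a feature for the whole population [17]. We are not aware of an earlier bound on the patient-specific rank of a cause that is free of both dimension and prevalence. Clipping negative contributions was considered for data valuation in [8].

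Finding a small set with large $v$ is intractable in the worst case [18]. The closest positive result is due to Blanc, Lange and Tan [19]. For a Boolean classifier of uniform binary inputs, their adaptive algorithm finds one approximate certificate for most inputs. Its size is polynomial in the classifier's average exact certificate complexity. Our capture bounds are exponential, but they concern every small cause of each patient, and we show that this demand forces exponential length.

Counting large Hoeffding terms, as in Lemma 2, is a standard step in the theory of sharp thresholds [20], [21]. It shows that a short list exists, but it does not show that a ranking finds the list. For that step we adapt the stable compression argument of Bousquet, Hanneke, Moran and Zhivotovskiy [22].

> In summary, our capture guarantee for independent errors goes beyond previous work because it:
>
> 1. allows arbitrary error distributions, noisy labels and arbitrarily rare diseases;
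> 2. needs no bound on the global complexity of the risk function;
> 3. covers all small causes of a patient with one ranking;
> 4. comes with lower bounds that match up to constants in the exponent.

## 3 Capturing Root Causes

### 3.1 Definition

**Definition 1.** (Capture) A set $J$ *$(k,\varepsilon)$-captures* the patient $\boldsymbol e$ if
$$v(C\cap J)\ge v(C)-\varepsilon\quad\text{for every } C\text{ with }|C|\le k.$$

In other words, whatever risk $k$ of the patient's errors can produce, the listed ones among them produce nearly as much.

**Definition 2.** (Completeness) A score is *complete* if, for every $k\ge1$ and $\varepsilon,\eta\in(0,1)$, there is a $K$ such that, in every model, $J_K$ $(k,\varepsilon)$-captures all but an $\eta$ fraction of patients.

Call $i$ a *$(k,\lambda)$-contributor* at $\boldsymbol e$ if $\gamma_{iB}\ge\lambda$ for some $B$ with $|B|<k$. A contributor is necessarily an ancestor of $D$.

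**Lemma 1.** *If $J$ contains every $(k,\varepsilon/k)$-contributor, then $J$ $(k,\varepsilon)$-captures the patient.*

*Proof.* Add the members of $C\setminus J$ to $C\cap J$ one at a time. Each raises $v$ by less than $\varepsilon/k$. ∎

We next show that contributors and large scores are both scarce. Call a pair $(i,A)$ *heavy* if $i\notin A$, $|A|<k$ and $|f_{A\cup i}(\boldsymbol e)|\ge\lambda2^{-k}$.

**Lemma 2.** *(a) Every $(k,\lambda)$-contributor $i$ has a heavy pair $(i,A)$. The expected number of heavy pairs is at most $k4^k\pi/\lambda^2$.*

*(b) We have $\mathbb E\sum_i\rho_i(t)^2\le\pi/(1-t)$ for $t<1$, and $\mathbb E\sum_iR_i^2\le\pi$.*

*Proof.* By (2), $\gamma_{iB}$ is a sum of fewer than $2^k$ terms $f_{A\cup i}$, so one of them is at least $\lambda2^{-k}$. Each $f_A$ belongs to at most $k$ pairs. Markov's inequality and (2) now give (a). For (b), Jensen's inequality and orthogonality give
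$$\mathbb E\sum_i\rho_i(t)^2\le\sum_i\mathbb E\,\mathbb E_t\gamma_{iW}^2=\sum_{A\ne\emptyset}|A|t^{|A|-1}\mathbb Ef_A^2.$$
The factor $nt^{n-1}$ is at most $1/(1-t)$ and integrates to one over $[0,1]$. Finally, $R_i^2\le\int_0^1\rho_i(t)^2dt$. ∎

### 3.2 Complete Scores

We can identify the complete semivalues exactly.

**Theorem 1.** *Consider the class of all models with independent errors.*

*(a) No signed semivalue $S^\xi$ is complete.*

*(b) The rectified semivalue $R^\xi$ is complete if and only if*
$$\xi(\{1\})=0\quad\text{and}\quad\xi\big((0,t)\big)>0\text{ for every }t>0.$$

Longer proofs appear in the Supplementary Materials.

The rectified Shapley value is therefore complete. The marginal, Banzhaf and leave-one-out scores are not complete, whether or not we rectify them. All of these failures occur already at $k=2$.

The difficulty in the positive direction is that the set $B$ witnessing a contributor depends on the patient. It is selected from roughly $p^{k-1}$ candidates, so we cannot treat the remaining errors as a fresh sample, and a direct union bound would depend on $p$. The following lemma shows that the contribution nevertheless survives a sparse random background.

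**Lemma 3.** *Let $s\ge\max(k,32/\lambda^2)$ be an integer, let $m=4s$, and let $\zeta$ be a probability measure on $(0,1/m]$. Fix $i$ and an ordering of the index sets. Let $\mathcal A_i$ be the event that $i$ is a $(k,\lambda)$-contributor, and let $B=B(\boldsymbol e)$ be the first witness. Draw $t\sim\zeta$ and then $W$ with inclusion probability $t$. For all $\boldsymbol e\in\mathcal A_i$ outside a set of probability at most $2^{-s}\mathbb P(\mathcal A_i)$,*
$$\mathbb P\big(W\cap B=\emptyset\text{ and }\gamma_{i,B\cup W}\ge\lambda/2\big)\ge1/4.$$

The exceptional probability is proportional to $\mathbb P(\mathcal A_i)$. Lemma 2 then lets us sum over $i$ at a cost proportional to $\pi$, which removes both the dimension and the prevalence.

### 3.3 List Length

**Theorem 2.** *(a) Let $\lambda=\varepsilon/k$ and*
$$s=\Big\lceil \frac{32}{\lambda^2}+3k+\log_2\frac1\eta\Big\rceil,\qquad \tau=\frac\lambda2(32s)^{-k},\qquad K=\frac2{\eta\tau^2}.$$
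*In every model with independent errors, the following holds for all but an $\eta$ fraction of patients. Every $(k,\lambda)$-contributor has $R_i\ge\tau$, and $\sum_jR_j^2\le2/\eta$. Hence the rectified Shapley list $J_K$ $(k,\varepsilon)$-captures the patient.*

*(b) As $k\to\infty$, there are models in which the rectified Shapley list with $K=k^{k/4}/2$ fails to $(k,1/4)$-capture a $1-o(1)$ fraction of patients.*

For fixed $\varepsilon\le1/4$ and $\eta$, the worst-case length is thus $\exp\Theta(k\log k)$.

Rectification is unnecessary in many common disease models.

**Definition 3.** (Sign consistency) A model is *sign-consistent* if, for each $i$ and $e_i$, the function $\boldsymbol e_{-i}\mapsto f(\boldsymbol e)-\mathbb Ef(E_i,\boldsymbol e_{-i})$ is everywhere non-negative or everywhere non-positive.

Examples include additive, multiplicative and noisy-OR risks, as well as every monotone function of binary events $\{E_i\in I_i\}$. Under sign consistency, the contributions $\gamma_{iW}$ share one sign, so $R_i=\max(S_i,0)$.

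**Theorem 3.** *(a) There is an absolute constant $c_0$ with the following property. In every sign-consistent model with independent errors, the ordinary Shapley list with*
$$K=\big(2^k/(\varepsilon\eta)\big)^{c_0}$$
*$(k,\varepsilon)$-captures all but an $\eta$ fraction of patients.*

*(b) As $k\to\infty$, there are monotone models with binary errors in which, for a $1-o(1)$ fraction of patients, no set of at most $\exp(k/4)/25$ variables $(k,1/4)$-captures the patient.*

In sign-consistent models, the Shapley ranking proposed in [1], applied to the risk, is therefore optimal in $k$ up to the constant in the exponent.

### 3.4 Estimation and Time Complexity

Theorem 2 tolerates an estimated risk function. Compute $\widehat R_i$ from $\widehat f$ using the true error distributions. The proof of Lemma 2(b), applied to $\widehat f-f$, gives
$$\mathbb E\sum_i(\widehat R_i-R_i)^2\le\mathbb E(\widehat f-f)^2.$$
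Suppose that the right side is at most $\eta\pi\tau^2/4$. Outside a further set of probability $\eta\pi$, the two score vectors are within Euclidean distance $\tau/2$. Every contributor then has $\widehat R_i\ge\tau/2$, and $\sum_j\widehat R_j^2\le8/\eta$. The top $16K$ estimated scores thus capture all but a $2\eta$ fraction of patients.

We can also compute a capturing list by sampling. Draw $W$, estimate $\gamma_{iW}$ from $O(\tau^{-2})$ evaluations of $f$, and take the positive part; the bias is at most $\tau/8$. By Hoeffding's inequality, averaging $O(\tau^{-2}\log(2p/\beta))$ repetitions estimates every $R_i$ within $\tau/4$ with probability $1-\beta$. For the patients covered by Theorem 2, the estimates of at least $3\tau/4$ then include all contributors and number at most $4K$. For fixed $k,\varepsilon,\eta,\beta$, this takes $O(p\log p)$ evaluations, whereas exhaustive search examines on the order of $p^k$ sets.

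## 4 Eliminating Sufficient Causes

Following Rothman [5], call $C$ a *sufficient cause* for the patient if $v(C)=1$. The errors in $C$ then produce the maximal risk almost regardless of the others. A patient may carry many sufficient causes, and a cure must break all of them. We therefore ask when $J_K$ intersects every sufficient cause of size at most $k$. If treatment removes the listed components without creating new ones, then no such cause survives it.

We assume $\pi\le1/2$ throughout this section. Let
$$F_\delta(\boldsymbol e)=\mathbb E_{1-\delta}\big[1-v(W)\big].$$
When $f$ is binary, $F_\delta$ is the chance of recovery after we redraw a random $\delta$ fraction of the errors. This chance is rarely very small.

**Lemma 4.** *If $\pi\le1/2$, $0<\delta\le1/2$ and $L\ge1$, then*
$$\mathbb P\big(F_\delta\le\exp(-L/\delta)\big)\le3\pi\exp(-L/2).$$

Recovery must break every sufficient cause, so each one receives a share of the credit.

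**Lemma 5.** *Every sufficient cause $C$ with $|C|\le k$ satisfies $\delta\sum_{i\in C}\rho_i(1-\delta)\ge(1-\delta)^kF_\delta$.*

*Proof.* Order $C$, and let $C_{<i}$ contain the members preceding $i$. Since $f\le1$, almost every $\boldsymbol e$ has the property that $v(C)=1$ implies $v(W\cup C)=1$ for all $C$ and $W$. We discard the remaining null set here and below. Then
$$1-v(W)=\sum_{i\in C}\mathbf 1\{i\notin W\}\,\gamma_{i,W\cup C_{<i}}.$$
The index $i$ is absent from $W$ with probability $\delta$. Given its absence, $W\cup C_{<i}$ has the law of $W$ conditioned on $W\supseteq C_{<i}$, an event of probability at least $(1-\delta)^k$. The $i$th term therefore has expectation at most $\delta(1-\delta)^{-k}\rho_i(1-\delta)$. ∎

The two lemmas lose factors of about $\exp(-L/\delta)$ and $\exp(-\delta k)$. Balancing them produces a square root, and both losses can occur in the same model.

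**Theorem 4.** *(a) Assume independent errors and $\pi\le1/2$. Let $L=2\ln(12/\eta)$ and*
$$K=32k^2\eta^{-1}\exp\big(8\sqrt{kL}+8L\big).$$
*For all but an $\eta$ fraction of patients, the rectified Shapley list $J_K$ intersects every sufficient cause of size at most $k$. The same holds for the ordinary Shapley list under sign consistency.*

*(b) There are constants $c,\eta_0>0$ such that the following holds for all large $k$ and $\exp(-ck)\le\eta\le\eta_0$. In some monotone model with binary errors and $\pi\le1/2$, both lists with*
$$K=\exp\big(c\sqrt{k\ln(1/\eta)}\big)$$
*miss a sufficient cause of size $k$ for more than an $\eta$ fraction of patients.*

Hence $\log K=\Theta(\sqrt{k\log(1/\eta)})$ in this range. The superpolynomial length is a property of the Shapley weights, and other weights avoid it.

**Theorem 5.** *Assume independent errors and $\pi\le1/2$. Rank the variables by the rectified weighted Banzhaf value $\rho_i(1-\frac1{8k})$. For all but an $\eta$ fraction of patients, the list with*
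$$K=26k^2\ln(3/\eta)$$
*intersects every sufficient cause of size at most $k$.*

*Proof.* Let $\delta=1/(8k)$ and $L=2\ln(3/\eta)$. By Lemma 4 and (1), we may assume $F:=F_\delta>\exp(-L/\delta)$. Put $J=\{j:\rho_j(1-\delta)\ge7F\}$. Since $(1-\delta)^k\ge7/8$, Lemma 5 shows that $J$ intersects every sufficient cause of size at most $k$. Every member of $J$ has rank at most $|J|$, so it remains to bound $|J|$.

Let $\mathbb Q$ be the law of $W$ reweighted by $(1-v(W))/F$. We have $\max(\gamma_{jW},0)\le1-v(W)$, so $\delta\rho_j(1-\delta)\le F\,\mathbb Q(j\notin W)$. Thus $\mathbb Q(j\notin W)\ge7\delta$ for $j\in J$. Jensen's inequality gives
$$\exp(7\delta|J|)\le\mathbb E_{\mathbb Q}\exp|J\setminus W|\le F^{-1}\mathbb E_{1-\delta}\exp|J\setminus W|\le F^{-1}\exp(2\delta|J|).$$
Therefore $|J|\le L/(5\delta^2)\le26k^2\ln(3/\eta)$. ∎

The table summarizes the worst-case lengths for independent errors, $k\ge2$, and fixed, sufficiently small $\varepsilon$ and $\eta$.

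| Goal | Models | Score | List length |
|---|---|---|---|
| Capture | all | any signed semivalue | unbounded |
| Capture | all | rectified Banzhaf | unbounded |
| Capture | all | rectified Shapley | $\exp\Theta(k\log k)$ |
| Capture | sign-consistent | Shapley, or the best possible method | $\exp\Theta(k)$ |
| Intersect sufficient causes | $\pi\le1/2$ | rectified Shapley | $\exp\Theta(\sqrt k)$ |
| Intersect sufficient causes | $\pi\le1/2$ | score of Theorem 5 | $O(k^2)$ |

## 5 Conclusion

We characterized the signed and rectified semivalues of independent error terms that capture all small causes for most patients. The ordinary Shapley value succeeds under sign consistency but fails in general. The rectified Shapley value succeeds in every model, with a list length that depends on neither the dimension nor the prevalence. For $\pi\le1/2$, we also found the length needed to intersect every small sufficient cause and reduced it to a polynomial by changing the weights.

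Several limitations remain. First, the worst-case constants are large, so the theorems describe scaling and do not prescribe list lengths for a clinical study. Second, a list may contain unimportant variables alongside the causes, and rectified scores no longer sum to the excess risk. Third, Theorem 5 concerns exact scores, which can be too small to estimate by naive sampling. Finally, we assumed that the errors are independent and correctly recovered. Extending the guarantees to latent confounding remains open.

## Supplementary Materials

### Proofs

#### Proof of Lemma 3

Call $W$ *bad* for $\boldsymbol e\in\mathcal A_i$ if $W\cap B(\boldsymbol e)=\emptyset$ and $\gamma_{i,B\cup W}<\lambda/2$. Let $G$ be the set of $\boldsymbol e\in\mathcal A_i$ for which $W$ is bad with probability greater than $1/2$. Since $\mathbb P(W\cap B\ne\emptyset)\le k/m\le1/4$, the conclusion holds on $\mathcal A_i\setminus G$. We bound $\mathbb P(G)$ by estimating one probability in two ways.

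Assign each $j\ne i$ independently to one of $m$ blocks, uniformly at random. Draw $t_1,\dots,t_m$ independently from $\zeta$. Form $W_l$ by keeping each member of block $l$ with probability $mt_l$. The sets $W_1,\dots,W_m$ are disjoint and exchangeable, and each has the law of $W$.

First fix $\boldsymbol e\in G$. The number $N$ of bad sets has mean greater than $m/2=2s$. Exchangeability and Jensen's inequality give
$$\mathbb P(W_1,\dots,W_s\text{ all bad})=\frac{\mathbb E\binom Ns}{\binom ms}\ge\mathbb E\Big(\frac{\max(N-s,0)}m\Big)^s\ge4^{-s}.$$

Now instead fix $W_1,\dots,W_s$, let $U$ be their union, and condition on $\boldsymbol e_{-U}$, which includes $e_i$. Let $B'$ be the first witness disjoint from $U$, if one exists. Both its existence and its identity depend only on $\boldsymbol e_{-U}$, and it exists with probability at most $\mathbb P(\mathcal A_i)$. If all $s$ sets are bad, then $B(\boldsymbol e)$ is disjoint from $U$ and so equals $B'$.

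Given $\boldsymbol e_{-U}$, the variables
$$Y_l=\gamma_{i,B'\cup W_l}-\gamma_{iB'},\qquad l=1,\dots,s,$$
are independent and centered. They are the projections of $\gamma_{i,B'\cup U}\in[-1,1]$ onto the mutually orthogonal spaces of centered functions of $\boldsymbol E_{W_l}$. Hence $\sum_l\mathbb EY_l^2\le1$. If all sets are bad, then every $Y_l<-\lambda/2$. By Chebyshev's inequality and the AM–GM inequality, this has conditional probability at most
$$\prod_{l=1}^s\frac{4\,\mathbb EY_l^2}{\lambda^2}\le\Big(\frac4{\lambda^2s}\Big)^s\le8^{-s}.$$
Comparing the two estimates gives $4^{-s}\mathbb P(G)\le8^{-s}\mathbb P(\mathcal A_i)$. ∎

#### Proof of Theorem 1

*Sufficiency in (b).* Take $\lambda$ and $s$ as in Theorem 2, and let $m=4s$. Put $\omega=\xi((0,1/m])>0$, and let $\zeta$ be $\xi$ conditioned on this interval. By Lemma 2(a), the exceptional sets of Lemma 3 have total probability at most
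$$2^{-s}k4^k\pi/\lambda^2\le\eta\pi/2.$$

Take $\boldsymbol e$ outside these sets and a contributor $i$ with first witness $B$. Let $h(t)$ be the probability of the event in Lemma 3 at a fixed $t$, so that $\int h\,d\zeta\ge1/4$. On sets disjoint from $B$, the map $W\mapsto W\cup B$ is injective and multiplies probabilities by $(t/(1-t))^{|B|}\ge t^{k-1}$. Therefore $\rho_i(t)\ge\frac\lambda2t^{k-1}h(t)$. Choose $t_0>0$ with $\zeta((0,t_0))\le1/8$. Then
$$R_i^\xi\ge\tau:=\lambda\omega t_0^{k-1}/16. \tag{4}$$

Since $\xi(\{1\})=0$, we can choose $\delta>0$ with $\xi((1-\delta,1])\le\tau/2$. Any $j$ with $R_j^\xi\ge\tau$ then satisfies $\int_{[0,1-\delta]}\rho_j^2\,d\xi\ge\tau^2/4$. By Lemma 2(b), the expected number of such $j$ is at most $4\pi/(\delta\tau^2)$. Their number exceeds $K=8/(\eta\delta\tau^2)$ with probability at most $\eta\pi/2$. Lemma 1 and (1) now give completeness.

*A device for the counterexamples.* Given a risk $f_0$, add $N$ independent fair bits with average $\overline Y$, and set $f=(1+f_0+\overline Y)/3$. This divides all contributions of the original variables by three. Each new bit equal to one has score $1/(6N)$ under every signed or rectified semivalue. At least $N/2$ of the bits equal one with probability at least $1/2$. Moreover $f\ge1/3$, so $\mathbb P(G\mid D=1)\ge\mathbb P(G)/3$ for every $G$.

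To disprove completeness, it therefore suffices to find, for every $N$, a risk $f_0$ and an event on which:

- variable $1$ has score below $1/(2N)$;
- $v(\{1,2\})$ exceeds $v(\{2\})=v(\emptyset)$.

The probability of the event and the size of the gap must be bounded below independently of $N$. Variable $1$ then has rank above $N/2$ for a fixed fraction of patients, and capture fails for $C=\{1,2\}$.

*Part (a).* Let $E_1,E_2,E_3$ be fair signs and $f_0=\frac12+\frac14E_1(E_2-E_3)$. At $(1,1,1)$,
$$\gamma_{1W}=\tfrac14\big(\mathbf 1\{2\in W\}-\mathbf 1\{3\in W\}\big),$$
so $S_1^\xi=0$ for every $\xi$. However, $v(\{1,2\})=3/4$ and $v(\{2\})=v(\emptyset)=1/2$.

*Necessity of mass near zero.* Suppose $\xi((0,t_1))=0$ for some $t_1\in(0,1)$. Let $E_1,E_2$ be fair signs, and let $Z$ indicate that $n$ independent Bernoulli$(1/n)$ errors all equal zero. Set
$$f_0=\tfrac12+\tfrac12E_1E_2(\alpha-Z),\qquad\alpha=\exp(-1+t_1/3).$$
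The event $E_1=E_2=Z=1$ has probability tending to $\exp(-1)/4$. On this event, $v(\{2\})=v(\emptyset)=1/2$. If $W$ contains $j$ of the Bernoulli errors, then
$$\gamma_{1W}=\tfrac12\mathbf 1\{2\in W\}\big(\alpha-(1-1/n)^{n-j}\big).$$
Thus $\gamma_{1\{2\}}\ge(\alpha-\exp(-1))/2>0$. On the other hand, $\gamma_{1W}\le0$ whenever $j\ge t_1n/2$ and $n$ is large. Hence $\rho_1(0)=0$ and $\sup_{t\ge t_1}\rho_1(t)\to0$. We obtain $R_1^\xi<1/(2N)$ by taking $n$ large.

*Necessity of no atom at one.* Suppose $a=\xi(\{1\})>0$. Take fair signs and
$$f=\tfrac12+\tfrac a{16}E_1+\tfrac14E_2\cdots E_p.$$
At least a quarter of the patients have $E_1=E_2\cdots E_p=1$. For them, $v(\{1\})-v(\emptyset)=R_1^\xi=a/16$, while every other variable has score at least $a/4$. Variable $1$ has rank $p$, which is unbounded. ∎

#### Proof of Theorem 2

*Part (a).* For uniform $\xi$, take $\omega=1/m$ and $t_0=1/(8m)$ in (4). This gives $\tau=\frac\lambda2(32s)^{-k}$ outside a set of probability $\eta\pi/2$. By Lemma 2(b), $\sum_jR_j^2\le2/\eta$ outside another such set. At most $2/(\eta\tau^2)$ variables then score at least $\tau$. Apply Lemma 1 and (1).

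*Part (b).* Let $p=\lceil k^{k/4}\rceil$, $w=k^{2/3}$ and $\theta=\lceil2k-3w\rceil$. Let the errors be Bernoulli$(q)$ with $q=k/p$, and let $M$ be their sum. Define
$$f=\tfrac12\mathbf 1\{M\ge\theta\}+\tfrac14\max\Big(1-\frac M{4k},0\Big).$$
We have $|M-k|\le w$ with probability $1-o(1)$, so $\pi=3/16+o(1)$. By (1), a $1-o(1)$ fraction of patients satisfy $|M-k|\le w$. Fix such a patient.

Let $C$ consist of $\min(M,k)$ variables equal to one. The sum of the remaining errors has mean $k-o(1)$ and variance at most $k$. Hence $v(C)\ge1/2-o(1)>v(\emptyset)+1/4$ for large $k$. It suffices to show that every zero outranks every one, since there are at least $p-2k>k^{k/4}/2$ zeros.

Suppose $W$ contains $j$ ones, and put $u=|W|/(p-1)$. Then $\gamma_{iW}=(e_i-q)d_W$, where
$$d_W=\tfrac12\mathbb P(M'=\theta-1)-\frac{\mathbb P(M'<4k)}{16k},\qquad M'=j+\mathrm{Bin}(p-1-|W|,q).$$
Always $\mathbb P(M'<4k)=1-o(1)$. If $j+(1-u)k\le2k-5w$, then Bernstein's inequality gives $\mathbb P(M'=\theta-1)\le\exp(-k^{1/3}/3)$. In that case $d_W\le-1/(20k)$ for large $k$. Since $j\le k+w$, the condition can fail only if
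$$u<6k^{-1/3}\quad\text{and}\quad j>k-5w. \tag{5}$$

Under the Shapley weights, $|W|$ is uniform on $\{0,\dots,p-1\}$ and $W$ is uniform given its size. A zero has $\gamma_{iW}\ge1/(20p)$ whenever $u\ge1/2$, so its score is at least $1/(40p)$. A one has a positive contribution only under (5). Given $u$, the set $W$ contains $l$ specified variables with probability at most $u^l$. The score of a one is therefore at most
$$2^{k+w}\big(6k^{-1/3}\big)^{k-5w}=k^{-k/3+o(k)}<\frac1{40p}.\qquad∎$$

#### Proof of Theorem 3

*Part (a).* Let $\lambda=\varepsilon/k$. Call $(i,A)$ *active* if it is heavy and the function in Definition 3 is non-negative for this $e_i$. Activity depends only on $\boldsymbol e_{A\cup i}$. By sign consistency and Lemma 2(a), every contributor has an active pair.

Condition on values $\boldsymbol e_{A\cup i}$ that make $(i,A)$ active. Let $V$ be the complement of $A\cup i$, and define
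$$h(\boldsymbol e_V)=2^{-|A|}\sum_{A'\subseteq A}\gamma_{i,A'\cup V}\in[0,1].$$
Möbius inversion of (2) writes $f_{A\cup i}$ as a signed sum of the non-negative numbers $\gamma_{iA'}$, $A'\subseteq A$. Hence
$$\mathbb Eh=2^{-|A|}\sum_{A'\subseteq A}\gamma_{iA'}\ge2^{-|A|}|f_{A\cup i}|\ge\lambda4^{-k}.$$

Let $H$ be the average of $T_th$ over $t\in[1/6,1/3]$. For such $t$, each value of $W\cap A$ has probability at least $6^{-|A|}$, so $\mathbb E_t\gamma_{iW}\ge3^{-|A|}T_th$. All contributions of $i$ are non-negative, and therefore $S_i\ge\frac16 3^{-(k-1)}H\ge6^{-k}H$.

Apply (3) with $q=-1/2$ and $r=1/2$. Convexity of $x\mapsto x^{-1/2}$ and $h\le1$ give
$$\mathbb EH^{-1/2}\le1/\mathbb Eh^{1/2}\le1/\mathbb Eh\le4^k/\lambda.$$
Thus $H<a$ has conditional probability at most $\sqrt a\,4^k/\lambda$. Choose $\sqrt a=\eta\lambda^3/(2k16^k)$ and sum over pairs using Lemma 2(a). Outside a set of probability $\eta\pi/2$, every contributor has $S_i\ge\tau:=6^{-k}a$.

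Since $S_j\le R_j$, Lemma 2(b) bounds the rank of these variables by $2/(\eta\tau^2)$ outside another set of probability $\eta\pi/2$. This number is at most $(2^k/(\varepsilon\eta))^{c_0}$ for an absolute constant $c_0$. Apply Lemma 1 and (1).

*Part (b).* Take $N=\lfloor\exp(k/4)/8\rfloor$ disjoint groups of $2k$ fair bits. Let $f$ indicate that some group contains at least $3k/2$ ones. Hoeffding's inequality gives $\pi\le N\exp(-k/4)\le1/8$, and clearly $\pi\ge4^{-k}$.

Each group contains at least $k$ ones with probability at least $1/2$. At least $N/3$ groups do so, except with probability $\exp(-N/18)=o(\pi)$. Each of these groups supplies a set $C$ of $k$ ones with
$$v(C)\ge\mathbb P\big(\mathrm{Bin}(k,1/2)\ge k/2\big)\ge1/2>v(\emptyset)+1/4.$$
A capturing set must intersect all of these disjoint sets, and $N/3>\exp(k/4)/25$ for large $k$. ∎

#### Proof of Lemma 4

Let $a=\exp(-L/\delta)$ and $g=1-(1-a)f$. Concavity of the logarithm gives $\ln g\ge f\ln a$. Apply (3) with $q=-\delta$, $r=0$ and $t=1-\delta\le1/(1+\delta)$:
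$$\mathbb E(T_{1-\delta}g)^{-\delta}\le\exp(-\delta\,\mathbb E\ln g)\le\exp(L\pi).$$
We have $T_{1-\delta}g=a+(1-a)F_\delta$. This is at most $1$ everywhere and at most $2a$ when $F_\delta\le a$. Put $y=\exp(L/2)$. Then
$$\mathbb P(F_\delta\le a)\,\big(y^2/\sqrt2-1\big)\le\exp(L\pi)-1\le2\pi(y-1),$$
where the last step uses convexity and $\pi\le1/2$. Since $y\ge\sqrt2$, we have $(y-1)/(y^2/\sqrt2-1)\le\sqrt2/y$. The probability is therefore at most $3\pi/y$. ∎

#### Proof of Theorem 4

*Part (a).* Let $\delta_0=\min(1/4,\sqrt{L/(4k)})$. By Lemma 4, each $\delta\in[\delta_0,2\delta_0]$ satisfies $F_\delta>\exp(-L/\delta_0)$ outside a set of probability $\eta\pi/4$. By Fubini's theorem and Markov's inequality, at least half of these $\delta$ satisfy it, outside a set of probability $\eta\pi/2$.

Integrate Lemma 5 over those $\delta$, using $(1-\delta)^k\ge\exp(-4\delta_0k)$. Every sufficient cause $C$ of size at most $k$ obeys
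$$\sum_{i\in C}R_i\ge\tfrac14\exp(-4\delta_0k-L/\delta_0)\ge\tfrac14\exp\big(-4\sqrt{kL}-4L\big).$$
Some member of $C$ thus has $R_i\ge\tau:=(4k)^{-1}\exp(-4\sqrt{kL}-4L)$. By Lemma 2(b), its rank is at most $2/(\eta\tau^2)=K$ outside another set of probability $\eta\pi/2$. Apply (1). Under sign consistency, the positive ordinary and rectified scores coincide.

*Part (b).* Let $d$ be an integer with $\sqrt k\le d\le k/8$, to be chosen below. Put $n=\lfloor\exp(d/24)/(128k)\rfloor$. Let $f$ indicate that at least one of three mechanisms on disjoint variables fires:

1. One of $2^{k-3}$ disjoint groups of $k$ fair bits consists entirely of ones.
2. A further block of $k$ fair bits contains at least $\theta=\lceil k/2+\sqrt k\rceil$ ones.
3. $U_j=V_j=1$ for one of $n$ pairs, where $U_j$ is a fair bit and $V_j$ is Bernoulli$(1/(8n))$.

This model is monotone, and $\pi\le1/8+\exp(-2)+1/16<1/2$.

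Let $G$ be the event that some group consists entirely of ones, the block contains at least $\theta+d$ ones, every $V_j$ is zero, and at least $n/2$ of the $U_j$ equal one. The four conditions are independent. The second has probability at least $\exp(-O(d^2/k))$ by Stirling's formula, and the others have probability bounded below. Since $f=1$ on $G$,
$$\mathbb P(G\mid D=1)\ge\mathbb P(G)\ge\exp(-c_1d^2/k)$$
for an absolute constant $c_1$.

Fix a patient in $G$, and let $C$ be a group consisting entirely of ones. It is a sufficient cause of size $k$. Consider the random configuration that keeps each of the patient's values with probability $t=1-\delta$ and otherwise redraws it. For a fair bit $i$ equal to one, $\mathbb E_t\gamma_{iW}$ is half the probability that switching $i$ changes $f$ in this configuration.

*The members of $C$ have small scores.* Switching $i\in C$ matters only if the rest of $C$ remains one and the second mechanism is silent.

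- If $\delta\ge d/(6k)$, the first requirement has probability $(1-\delta/2)^{k-1}\le\exp(-d/24)$.
- If $\delta<d/(6k)$, we bound the second requirement. By monotonicity, we may assume that the block has exactly $\theta+d$ ones. Its count then falls on average by $\delta(\theta+d-k/2)\le3\delta d\le d/2$, with variance at most $k\delta/2\le d/12$. By Bernstein's inequality, it falls below $\theta$ with probability at most $\exp(-d/2)$.

Hence $S_i=R_i\le\exp(-d/24)$ for every $i\in C$.

*Many variables have larger scores.* Suppose $U_j=1$ and $t\le1/k$. Every fair bit equals one in the random configuration with probability at most $(1+1/k)/2$. For large $k$, the first mechanism fires with probability at most $\exp(1)/8$, the second with probability at most $1/5$ by Hoeffding's inequality, and the other pairs with probability at most $1/8$. All of them are thus silent with probability at least $1/3$. Independently, $V_j$ equals one with probability $(1-t)/(8n)$. The score of $U_j$ is therefore at least
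$$\frac1k\cdot\frac12\cdot\frac13\cdot\frac{1-1/k}{8n}\ge\frac1{64kn}\ge2\exp(-d/24).$$

Every member of $C$ consequently has rank above $n/2$. Choose $d=\lfloor\sqrt{k\ln(1/\eta)/(2c_1)}\rfloor$. For sufficiently small $c$ and $\eta_0$, this lies in $[\sqrt k,k/8]$. Then $\mathbb P(G\mid D=1)\ge\sqrt\eta>\eta$, and $n/2\ge\exp(c\sqrt{k\ln(1/\eta)})$ for all large $k$. ∎
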